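# Logarithmically Many Second Stages Give the Extragradient Method the Optimal Rate for Monotone Lipschitz Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second stage of the descent method of Sun and Liu moves along the line through two computed points. We ask what $q$ such moves can add to $N$ first-stage steps. For bounded first-stage step-sizes and second-stage weights in $[0,1]$, a linear example keeps the residual above a constant times $2^{-q}N^{-1/2}$, however the moves are placed or nested. For the untruncated optimal step-size, the bound loses a factor $O(\sqrt{(q+1)\log N})$. Conversely, consider monotone Lipschitz problems, with the extragradient step as first stage and the optimal step-size truncated at one. Then the lower bound is attained up to logarithms for $q\le\frac14\log_2N$, and $(\frac32+o(1))\log_2N$ second stages give the optimal residual $O(1/N)$.

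**AMS Subject Classification:** 90C33, 90C60, 65K15

## 1 Introduction

Let $f:R^n\to R^n$ be monotone, let $X\subseteq R^n$ be closed and convex, and let $S=\{x\in X\mid Ax=b\}$. The problem VI$(f,S)$ asks for $x^*\in S$ with $(x-x^*)^\top f(x^*)\ge0$ for all $x\in S$. Its multiplier form, VI$(F,\Omega)$, asks for $u^*\in\Omega$ with

$$(u-u^*)^\top F(u^*)\ge0\quad\forall u\in\Omega,\tag{1}$$

where $u=(x,y)$, $F(u)=(f(x)-A^\top y,\ Ax-b)$ and $\Omega=X\times R^m$. Accuracy is measured by the residual $r(u,\beta)=u-P_\Omega[u-\beta F(u)]$.

Sun and Liu [1] solve (1) in two stages. The first is a projection and contraction step from $u$ to $\tilde u$. It supplies a computable $\Lambda\ge0$ such that every solution satisfies

$$\|\tilde u-u^*\|^2\le\|u-u^*\|^2-\Lambda.\tag{2}$$

The second stage is

$$v=P_\Omega[u-\theta(u-\tilde u)].\tag{3}$$

Its weight is $\theta=\gamma_2\lambda$, where $\gamma_2\in[1,2)$ and $\lambda$ is the optimal step-size

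$$\lambda=\frac{\|u-\tilde u\|^2+\Lambda}{2\|u-\tilde u\|^2}.\tag{4}$$

Convergence is proved in [1], without a rate. Formulas (3) and (4) make sense whenever (2) holds. Thus $\tilde u$ may lie many steps after $u$, and second stages may be nested.

Steps of type (4) were used for products of projections by Gearhart and Koshy [3], and for cutters by Cegielski and Censor [4]. With a fixed weight, (3) is the Lookahead step [5], which was applied to games in [6,7]. The guarantees that we know for such steps on general monotone problems do not improve the residual order $N^{-1/2}$. This is the exact order of the extragradient method [2,8,10], and it is a lower bound for stationary linear methods [8,9]. The optimal order $1/N$ is reached by adding an anchor term in every iteration [11–13]. On bilinear problems, very long steps also give acceleration [14].

This paper measures the gain from $q$ second stages added to $N$ first stages.

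- With bounded first-stage step-sizes and weights in $[0,1]$, the worst-case residual is at least of order $2^{-q}N^{-1/2}$ (Theorem 3.1). All choices may be made with full knowledge of the problem. Corollary 3.1 covers the untruncated weight $\gamma_2\lambda$.
- For Lipschitz $F$, the extragradient first stage and the weight $\min\{1,\lambda\}$, this order is attained up to a factor $\log^3N$ when $q\le\frac14\log_2N$ (Theorem 3.2).
- In the same setting, $(\frac32+o(1))\log_2N$ second stages give the residual $O(1/N)$ (Theorem 3.3). By Theorem 3.1, at least $\frac12\log_2N-O(1)$ are necessary.

To our knowledge, both the lower bound in terms of $q$ and optimal acceleration of nonlinear problems by logarithmically many two-point combinations are new.

Section 2 fixes the class of methods and collects estimates for the first stage. Section 3 proves the three theorems. Section 4 states what remains open.

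## 2 Preliminaries

The product structure in (1) is not needed. Throughout, $\Omega$ is a closed convex subset of a Euclidean space, and $F$ is monotone and $L$-Lipschitz on $\Omega$. The starting point $u^0\in\Omega$ satisfies $\|u^0-u^*\|\le D$ for some solution $u^*$. We write $N_\Omega$ for the normal cone. The projection is nonexpansive, and $w=P_\Omega[z]$ holds exactly when $z-w\in N_\Omega(w)$.

**Lemma 2.1** ([1, (17)]). If (2) holds, $u\ne\tilde u$ and $\theta\ge0$, then the point (3) satisfies

$$\|v-u^*\|^2\le\|u-u^*\|^2-\theta(2\lambda-\theta)\|u-\tilde u\|^2.$$

**Proof.** By (2), $2(u-u^*)^\top(u-\tilde u)\ge\|u-\tilde u\|^2+\Lambda$. Expand $\|u-\theta(u-\tilde u)-u^*\|^2$ and use nonexpansiveness. ∎

Put $\bar u=P_\Omega[u-\beta F(u)]$. A *first stage* is either the extragradient step $P_\Omega[u-\beta F(\bar u)]$ or the step $P_\Omega[u-\gamma_1\rho\,d]$ of [1], where $d=u-\bar u-\beta(F(u)-F(\bar u))$. When $\Omega$ is the whole space, both have the form

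$$u\mapsto u-\alpha F(u-\beta F(u)).\tag{5}$$

**Definition 2.1.** An *$(N,q)$-run* is a finite list of points that begins with $u^0$. Each later point is obtained either from one earlier point by a first stage, or from any two earlier points by (3). There are at most $N$ points of the first kind and at most $q$ of the second.

For the upper bounds we fix $\beta=1/(4L)$, put $G=\beta F$, and write

$$Tu=P_\Omega[u-G(\bar u)],\qquad R(u)=\|u-\bar u\|=\|r(u,\beta)\|,\qquad e(u)=\|\bar u-Tu\|,$$

$$a_h(u)=\|u-T^hu\|,\qquad E_h(u)=\sum_{k=0}^{h-1}R(T^ku)\,e(T^ku).$$

Nonexpansiveness of $P_\Omega$ gives

$$e(u)\le\tfrac14R(u),\qquad \tfrac34R(u)\le\|u-Tu\|\le\tfrac54R(u).\tag{6}$$

Korpelevich's inequality [2], with $1-\beta^2L^2=\frac{15}{16}$, is

$$\|Tu-u^*\|^2\le\|u-u^*\|^2-\tfrac{15}{16}R(u)^2.\tag{7}$$

The next proof uses the monotonicity of the tangent residual from [10], keeping the remainder terms.

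**Lemma 2.2.** Let $u\in\Omega$, $u_k=T^ku$, and let $h,j\ge1$ be integers.

(i) $R(u_k)\le2R(u)$ for all $k$, and $E_h(u)\le5\sqrt h\,R(u)^2$.

(ii) Let $k_0=32jh^2+1$. If $a_h(u_k)\le a$ for all $k\le k_0$, then

$$R(u_k)\le\max\{2a/h,\ 2\exp(-j)R(u)\}\qquad\text{for all }k\ge k_0.$$

**Proof.** Put $p_k=u_k-\bar u_k$, $s_k=u_k-u_{k+1}$ and $e_k=e(u_k)=\|s_k-p_k\|$. Then

$$\bar\zeta_k=p_k-G(u_k)\in N_\Omega(\bar u_k),\qquad \zeta_{k+1}=s_k-G(\bar u_k)\in N_\Omega(u_{k+1}).$$

For $k\ge1$ let $g_k=G(u_k)+\zeta_k$. Since $u_k=P_\Omega[u_k+\zeta_k]$, we have $R(u_k)\le\|g_k\|$. Also $\|g_{k+1}-s_k\|\le e_k/4$ for $k\ge0$, so (6) gives $\|g_1\|\le2R(u)$.

For $k\ge1$, the four numbers

$$(G(u_k)-G(u_{k+1}))^\top s_k,\qquad \bar\zeta_k^\top(s_k-p_k),\qquad -\zeta_{k+1}^\top s_k,\qquad \zeta_k^\top p_k$$

are nonnegative. Their sum is $p_k^\top(s_k-p_k)+g_k^\top p_k-g_{k+1}^\top s_k$. Expressing these inner products by squared norms gives

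$$\Delta_k:=\|g_k\|^2-\|g_{k+1}\|^2\ge\|g_k-p_k\|^2+e_k^2-\|g_{k+1}-s_k\|^2\ge\|g_k-p_k\|^2+\tfrac{15}{16}e_k^2.\tag{8}$$

Hence $\|g_k\|$ is nonincreasing, $R(u_k)\le2R(u)$, and $\sum_{k\ge0}e_k^2\le5R(u)^2$. The Cauchy–Schwarz inequality now gives (i).

By (8), both $\|g_k-s_k\|$ and $\|g_k-g_{k+1}\|$ are at most $\|g_k-p_k\|+\frac54e_k\le2\sqrt{\Delta_k}$. Therefore, for $1\le k\le i<k+h$,

$$\|g_k-s_i\|\le2\sqrt{h(\|g_k\|^2-\|g_{k+h}\|^2)}.$$

For $k\le k_0$, the mean of these $s_i$ has norm at most $a/h$. So either $\|g_k\|\le2a/h$, or

$$\|g_{k+h}\|^2\le\Big(1-\frac1{16h}\Big)\|g_k\|^2.$$

Apply this alternative to the $32jh$ consecutive intervals of length $h$ that start at $k=1$. This proves (ii). ∎

The map $T$ need not be nonexpansive. The following estimate replaces that property.

**Lemma 2.3.** For $u,v\in\Omega$ and $h\ge1$,

$$\|T^hu-T^hv\|^2\le\|u-v\|^2+E_h(u)+E_h(v).$$

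**Proof.** It suffices to treat $h=1$. Let $\zeta_u=u-G(\bar u)-Tu\in N_\Omega(Tu)$ and $\bar\zeta_u=u-G(u)-\bar u\in N_\Omega(\bar u)$. Then

$$\zeta_u^\top(\bar u-\bar v)\ge\zeta_u^\top(\bar u-Tu)\ge(\zeta_u-\bar\zeta_u)^\top(\bar u-Tu)\ge e(u)^2-\tfrac14E_1(u).$$

The same holds with $u$ and $v$ exchanged. Put $s=(u-Tu)-(v-Tv)$. By monotonicity of $G$,

$$s^\top(\bar u-\bar v)\ge e(u)^2+e(v)^2-\tfrac14(E_1(u)+E_1(v)).$$

With $z=(Tu-\bar u)-(Tv-\bar v)$ we have

$$\|u-v\|^2-\|Tu-Tv\|^2=2s^\top(\bar u-\bar v)+\|s+z\|^2-\|z\|^2.$$

Since $\|z\|^2\le2e(u)^2+2e(v)^2$, the claim follows. ∎

## 3 Main results

### 3.1 The lower bound

The example is built from a shift. We read products of averaged shifts as distributions of sums of independent variables, as is done for the Krasnoselskii–Mann iteration in [15].

**Theorem 3.1.** Let $N\ge1$, $q\ge0$, $B,D>0$ and $V\ge1$, and put

$$Z=\min\Big\{2N+1,\ 3\cdot2^q\sqrt{2N\ln(4V)}\Big\}.$$

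There are a linear monotone map $F$ on $\Omega=R^{2N+1}$, with Lipschitz constant at most $1/B$ and unique zero $u^*=0$, and a point $u^0$ with $\|u^0\|\le D$, for which the following holds. Consider any $(N,q)$-run whose first stages (5) have $\alpha,\beta\in[0,B]$ and whose weights satisfy $\prod_i(|\theta_i|+|1-\theta_i|)\le V$. Every point $w$ of the run with $\|w\|\le D$ satisfies

$$\|F(w)\|\ge\frac{D}{32BZ}.$$

If all weights lie in $[0,1]$, then $V=1$ is admissible and $\|w\|\le D$ holds automatically.

**Proof.** Let $\mathbf e_0,\dots,\mathbf e_{2N}$ be the standard basis. Define $U\mathbf e_l=\mathbf e_{l+1}$ for $l<2N$, and $U\mathbf e_{2N}=0$. Put

$$F=\frac{I-U}{2B},\qquad \epsilon=\frac1{16Z},\qquad u^0=D\sqrt\epsilon\,(\epsilon I+I-U)^{-1}\mathbf e_0.$$

The matrix $U$ is nilpotent and has norm one, so $F$ has the stated properties. The coordinates of $u^0$ are $D\sqrt\epsilon(1+\epsilon)^{-l-1}$, so $\|u^0\|\le D$.

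With $\alpha'=\alpha/(2B)$ and $\beta'=\beta/(2B)$, the step (5) multiplies by

$$(1-\alpha'+\alpha'\beta')I+\alpha'(1-2\beta')U+\alpha'\beta'U^2.\tag{9}$$

These three coefficients are nonnegative and sum to one. A second stage takes an affine combination of two earlier points. By induction along the run, $w=Q(U)u^0$, where

$$Q(z)=\sum_{l=0}^{2N}p_lz^l=\sum_{i=1}^{2^q}c_iQ_i(z),\qquad \sum_ic_i=1,\qquad\sum_i|c_i|\le V.$$

Each $Q_i$ is the generating function of a sum of at most $N$ independent variables with values in $\{0,1,2\}$. If all weights lie in $[0,1]$, then $p$ is a probability vector, and so $\|w\|\le D$.

By Hoeffding's inequality [16], such a sum differs from its mean by $t$ or more with probability at most $2\exp(-t^2/(2N))$. Take $t=\sqrt{2N\ln(4V)}$, so that this probability is at most $1/(2V)$. Let $\mathcal I$ be the set of integers in $[0,2N]$ within distance $t$ of one of the $2^q$ means. Then $|\mathcal I|\le Z$ and $\sum_{l\notin\mathcal I}|p_l|\le\frac12$. Hence $\sum_{l\in\mathcal I}p_l\ge\frac12$, and

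$$\|p\|\ge\frac1{2\sqrt Z}.$$

Finally, $(\epsilon I+I-U)w=D\sqrt\epsilon\,Q(U)\mathbf e_0=D\sqrt\epsilon\,p$. Thus

$$\|(I-U)w\|\ge D\sqrt\epsilon\,\|p\|-\epsilon\|w\|\ge\frac D{8Z}-\frac D{16Z}=\frac D{16Z}.\qquad∎$$

**Corollary 3.1.** Fix $c_0>0$. Consider $(N,q)$-runs with $\alpha,\beta\in[0,B]$ in which every second stage has weight $\gamma_2\lambda$, $0<\gamma_2<2$, and uses a number $\Lambda\ge c_0B^2\|F(u)\|^2$ satisfying (2). On one of the problems of Theorem 3.1, every point $w$ of every such run satisfies

$$\|F(w)\|\ge\frac{c\,D\,2^{-q}}{B\sqrt{(q+1)N\ln(N+1)}},$$

where $c>0$ depends only on $c_0$.

**Proof.** Put $\Theta=1+4(96N)^2/c_0$ and take the problem with $V=(2\Theta)^q$. By (9) and Lemma 2.1, all points of the run have norm at most $D$.

Suppose that the weights used so far are at most $\Theta$. Theorem 3.1 applies to this part of the run, so the next second stage has $\Lambda\ge c_0D^2/(96N)^2$. By (2), $\Lambda\le2D\|u-\tilde u\|$. Hence $\lambda\le\frac12+2D^2/\Lambda$, and the next weight is also at most $\Theta$. So Theorem 3.1 applies to the whole run. ∎

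**Remark 3.1.** The condition on $\Lambda$ holds when $\tilde u$ is reached from $u$ by one or more first stages of [1], or steps of $T$, and $\Lambda$ is the sum of their guaranteed decreases. The first term of that sum already suffices, because the step-sizes are bounded below on a Lipschitz problem.

**Remark 3.2.** The algorithm of [1] applies the second stage after a single step. On the whole space, (4) then equals $1/\gamma_1$. (Formula (14) of [1] omits a factor $1-\delta$ that is present in its derivation; it also gives a constant.) The two stages therefore merge into one step (5). The step-sizes are bounded, since $\beta$ is bounded and the line search gives $\rho\le1/(1-\delta)$. So Theorem 3.1 applies with $q=0$, and the worst-case residual of that algorithm is at least of order $N^{-1/2}$.

### 3.2 Second stages across many steps

If $T$ were linear, midpoints taken across $1,2,4,\dots$ steps would produce a Cesàro mean, because

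$$\prod_{j<q}\frac{1+z^{2^j}}2=2^{-q}\sum_{k<2^q}z^k.$$

See [17] for the extremal role of this mean in linear problems. For nonlinear $T$, we wait until the distance between the two points has almost stopped decreasing. The powers of $T$ are then almost affine on the segment between them. For nonexpansive maps this last observation goes back to Zarantonello [18].

We take $D$ as the unit of length; the algorithms do not use its value. Let $N=4^J$, where $J$ is larger than a suitable absolute constant. Let $W$ be the power of two in $[J^2,2J^2)$, and put

$$h_0=\frac{\sqrt N}W,\qquad M=\frac N{W^{16}},\qquad H=\frac N{W^6},\qquad k_0=128Jh_0^2+1,$$

$$\tau=2^8N^{1/4},\qquad\sigma_h=\sqrt h+\tau,\qquad\Phi_h(u)=a_h(u)+5\tau R(u).$$

The letter $C$ denotes absolute constants, and *dyadic* means a power of two. Both $\sigma_h/h$ and $\sigma_h^2/h$ decrease with $h$. Moreover $h_0<M<H$, and

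$$\sigma_h\le2\sqrt h\ \ (h\ge M),\qquad \sigma_{h_0}^2/h_0\le CW,\qquad\sigma_{h_0}/h_0\le CWN^{-1/4}.\tag{10}$$

Lemmas 2.2(i) and 2.3, applied to $u$ and $T^hu$, give

$$a_h(T^ku)\le\Phi_h(u)\qquad(0\le k\le\tau^4).\tag{11}$$

If $\|u-u^*\|\le1$, then $R(u)\le2$ by (7). Lemma 2.2(ii) with $j=4J$ then gives

$$R(T^ku)\le2\Phi_{h_0}(u)/h_0+N^{-2}\qquad(k\ge k_0).\tag{12}$$

So it is enough to make $\Phi_{h_0}/h_0$ small.

**Algorithm 3.1** (a block with lag $\ell$ and search length $\nu$, where $k_0+\nu+\ell\le\tau^4$).

**Step 1:** Given $u$, compute $u_k=T^ku$ for $k\le k_0+\nu+\ell$.

**Step 2:** Put $\varphi(k)=\|u_k-u_{k+\ell}\|^2$. Choose an integer $t\in[k_0,k_0+\nu]$ minimizing $\varphi(t)+t\varphi(k_0)/\nu$.

**Step 3:** Put $w=u_t$, $\tilde w=u_{t+\ell}$ and $\Lambda=\frac{15}{16}\sum_{k=t}^{t+\ell-1}R(u_k)^2$. Compute $\lambda$ from (4) for this pair. Set $\theta=\min\{1,\lambda\}$, or $\theta=1$ if $w=\tilde w$. Return $v=w-\theta(w-\tilde w)$.

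A block uses one second stage. Its projection is unnecessary because $\theta\in[\frac12,1]$. By (7) and Lemma 2.1, a block does not increase the distance to any solution. Hence all points below lie within distance $1$ of $u^*$, and $a_h\le2$ at each of them.

**Lemma 3.1.** Let $\varepsilon=\Phi_\ell(u)/\sqrt\nu+\Phi_{h_0}(u)/h_0+N^{-2}$. The output of a block satisfies $R(v)\le16\varepsilon$ and

$$\Phi_h(v)\le\Phi_h(u)+80\varepsilon\sigma_h\qquad(h\ge1),\tag{13}$$

$$\Phi_\ell(v)\le\tfrac12\Phi_{2\ell}(u)+80\varepsilon\sigma_\ell.\tag{14}$$

**Proof.** By (12), $R(u_k)\le2\varepsilon$ for $k\ge k_0$. By (11), $\varphi(k_0)/\nu\le\varepsilon^2$. Beyond $k_0+\nu$, the function minimized in Step 2 is at least its value at $k_0$. So $t$ minimizes it over all integers $k\ge k_0$, and

$$\varphi(t)-\varphi(t+h)\le\varepsilon^2h\qquad(h\ge1).$$

Put $z_h=(1-\theta)T^hw+\theta T^h\tilde w$. We have the identity

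$$\|T^hv-z_h\|^2=(1-\theta)\|T^hv-T^hw\|^2+\theta\|T^hv-T^h\tilde w\|^2-\theta(1-\theta)\varphi(t+h).$$

Also $(1-\theta)\|v-w\|^2+\theta\|v-\tilde w\|^2=\theta(1-\theta)\varphi(t)$. Lemma 2.3 therefore gives

$$\|T^hv-z_h\|^2\le\tfrac14\varepsilon^2h+E_h(v)+\max\{E_h(w),E_h(\tilde w)\}.\tag{15}$$

First take $h=1$. Since $E_1\le R^2/4$, (15) gives $\|Tv-z_1\|\le\frac32\varepsilon+\frac12R(v)$. By (6), $\|v-z_1\|\le\frac52\varepsilon$. Thus

$$\tfrac34R(v)\le\|v-Tv\|\le4\varepsilon+\tfrac12R(v),$$

which proves $R(v)\le16\varepsilon$.

For general $h$, (15) and Lemma 2.2(i) now give $\|T^hv-z_h\|\le37\varepsilon\sqrt h$. By (11), $\|v-z_h\|\le\Phi_h(u)$. Adding $5\tau R(v)\le80\tau\varepsilon$ proves (13).

For $h=\ell$ we have $T^\ell w=\tilde w$, so

$$v-z_\ell=(1-\theta)(w-T^{2\ell}w)+(2\theta-1)(T^\ell w-T^\ell\tilde w).$$

The first term has norm at most $\frac12\Phi_{2\ell}(u)$. For the second, Lemmas 2.2(i) and 2.3 give $\|T^\ell w-T^\ell\tilde w\|\le\|w-\tilde w\|+7\varepsilon\sqrt\ell$. If $w\neq\tilde w$, the choice of $\theta$ gives

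$$(2\theta-1)\|w-\tilde w\|=\min\Big\{\|w-\tilde w\|,\frac\Lambda{\|w-\tilde w\|}\Big\}\le\sqrt\Lambda\le2\varepsilon\sqrt\ell,$$

and otherwise the left side is zero. Hence $a_\ell(v)\le\frac12\Phi_{2\ell}(u)+46\varepsilon\sqrt\ell$, and (14) follows. ∎

For dyadic $K>K'$, a *sweep from $K$ to $K'$* consists of consecutive blocks with lags $\ell=K/2,K/4,\dots,K'$ and search lengths $\nu_\ell$. Let $\varepsilon_\ell$ be the number $\varepsilon$ of Lemma 3.1 for the block with lag $\ell$.

**Lemma 3.2.** Let a sweep start at $u$ and end at $v$. Suppose that

$$\kappa:=\sum_\ell\Big(\frac{\sigma_\ell}{\sqrt{\nu_\ell}}+\frac{\sigma_{h_0}}{h_0}\Big)\le\frac1{160},\qquad\text{and put}\qquad\Gamma=\sum_\ell\Big(\frac{\Phi_\ell(u)}{\sqrt{\nu_\ell}}+\frac{\Phi_{h_0}(u)}{h_0}+N^{-2}\Big).$$

Then the output $v'$ of each block satisfies

$$\Phi_h(v')\le\Phi_h(u)+160\Gamma\sigma_h,\qquad \Phi_h(v')\le2+160\tau\Gamma\qquad(h\ge1).\tag{16}$$

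At the end of the sweep,

$$\Phi_h(v)\le\frac hK\Phi_K(u)+160\Gamma\sigma_h\qquad(h\in[K',K]\text{ dyadic}),\tag{17}$$

$$\frac{\Phi_{K'}(v)}{K'}\le\frac{\Phi_K(u)}K+80\sum_\ell\frac{\varepsilon_\ell\sigma_\ell}\ell.\tag{18}$$

**Proof.** Let $\Sigma=\sum_\ell\varepsilon_\ell$. By (13), $\Phi_h\le\Phi_h(u)+80\Sigma\sigma_h$ at the start and end of every block. Substituting this in the definition of $\varepsilon_\ell$ gives $\Sigma\le\Gamma+80\kappa\Sigma$, so $\Sigma\le2\Gamma$. Together with $R(v')\le16\Sigma$, this proves (16).

Divide (14) by $\ell$ and iterate. Just after the block with lag $h$,

$$\frac{\Phi_h}h\le\frac{\Phi_K(u)}K+80\sum_{\ell\ge h}\frac{\varepsilon_\ell\sigma_\ell}\ell.$$

For $h=K'$ this is (18). To obtain (17), use $\sigma_\ell/\ell\le\sigma_h/h$ in this sum and apply (13) to the remaining blocks. The case $h=K$ follows from (16). ∎

We use two kinds of sweep.

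- A *long sweep* goes from some $K\le H$ to $h_0$, with $\nu_\ell=\lceil N/J\rceil$. It has at most $J$ blocks. It takes $O(N)$ first stages, since $Jk_0=O(N)$.
- A *short sweep* goes from some $K\le N$ to $M$, with $\nu_\ell=\lceil2^{28}\sqrt{\ell N}\rceil$. It has $O(\log J)$ blocks and takes $O(\sqrt{KN}+k_0\log J)$ first stages.

For a short sweep, summing a geometric series gives

$$\sum_\ell\sqrt{\ell/\nu_\ell}\le6\cdot2^{-14}(K/N)^{1/4}.\tag{19}$$

For a long sweep, (10) gives $\kappa\le2J^{3/2}W^{-3}+CJWN^{-1/4}$, which tends to zero. By these estimates and (10), both kinds satisfy $\kappa\le1/160$. Both also satisfy $k_0+\nu_\ell+\ell\le\tau^4$.

Both constructions below begin with $N$ steps of $T$. By (7) and Lemma 2.2(i), $R(T^Nu^0)\le3/\sqrt N$. Also $a_h\le3hR$ at every point, by (6) and Lemma 2.2(i). So at $T^Nu^0$ we have

$$\Phi_h\le3\quad(h\ge1),\qquad\Phi_{h_0}/h_0\le10/\sqrt N.\tag{20}$$

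A long sweep started there has

$$\Gamma\le CJ^{3/2}/\sqrt N\le W/\sqrt N.\tag{21}$$

The constructions take $O(N)$ first stages. To meet an arbitrary budget, we use the largest $4^J$ whose cost fits, which changes only the constants. Bounded budgets are covered by $R(u^0)\le2D$.

**Theorem 3.2.** Let $N\ge2$ and $0\le q\le\frac14\log_2N$. There is a method with at most $N$ extragradient steps and at most $q$ second stages of weight $\min\{1,\lambda\}$ whose output $v$ satisfies

$$\|r(v,1/(4L))\|\le CD\,(\log_2N)^3\,2^{-q}N^{-1/2}$$

for every monotone $L$-Lipschitz problem with $\|u^0-u^*\|\le D$.

**Proof.** We may assume $N=4^J$, after lowering $q$ by at most an absolute constant. For $q=0$, return $T^Nu^0$. Otherwise start at $T^Nu^0$, make a long sweep from $K=2^qh_0\le N^{3/4}$, and take $k_0$ further steps of $T$.

By (10), (16), (20) and (21), every block starts with $\Phi_\ell\le4$ and $\Phi_{h_0}/h_0\le11/\sqrt N$. Hence $\varepsilon_\ell\le C\sqrt{J/N}$. Also $\sum_\ell\sigma_\ell/\ell\le4\sigma_{h_0}/h_0\le CWN^{-1/4}$. So (18) and (12) give

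$$R(v)\le CW2^{-q}N^{-1/2}+C\sqrt J\,WN^{-3/4}.$$

Since $2^q\le N^{1/4}$ and $W<2J^2$, the claim follows. ∎

The term of order $N^{-3/4}$ comes from errors made by the blocks themselves. These errors scale with the quantities $\Phi_\ell$, so further sweeps can reduce them.

**Algorithm 3.2.**

**Step 0:** Take $N$ steps of $T$ from $u^0$.

**Step 1:** Make a long sweep from $H$.

**Step 2:** Make short sweeps from $K=2M,4M,\dots,N$, and then from $K=N,N/2,\dots,2H$.

**Step 3:** Make a long sweep from $M$.

**Step 4:** Make a long sweep from $H$, take $k_0$ steps of $T$, and stop.

**Theorem 3.3.** Let $N\ge4$. There is a method with at most $N$ extragradient steps and at most $\frac32\log_2N+C(\log_2\log_2N)^2$ second stages of weight $\min\{1,\lambda\}$ whose output $v$ satisfies

$$\|r(v,1/(4L))\|\le CD/N$$

for every monotone $L$-Lipschitz problem with $\|u^0-u^*\|\le D$.

**Proof.** We analyse Algorithm 3.2 for $N=4^J$. It has at most $3J+O(\log^2J)$ blocks. It takes $O(N)$ first stages, because the sum of $\sqrt{KN}$ over dyadic $K\le N$ is $O(N)$. In this proof $h$ is always dyadic, and $\Phi_h$ refers to the current point.

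*Step 1.* By (17), (20) and (21), this step ends with $\Phi_h\le3h/H+160W\sigma_h/\sqrt N$ for $h_0\le h\le H$. Using (10) and (16), we obtain

$$\Phi_{h_0}/h_0\le CW^2N^{-3/4},\qquad\Phi_h\le W^{-4}\ \ (h_0\le h\le M),\qquad\Phi_h\le3\ \ (h\ge1).\tag{22}$$

*Step 2.* Put $Y(K)=\max_{M\le h\le K}\Phi_h/\sqrt h$ and $\eta_K=\frac18(K/N)^{1/4}$. We prove by induction that each short sweep, say from $K$, starts with

$$\Phi_{h_0}/h_0\le N^{-2/3},\qquad\Phi_h\le3\ \ (h\ge1),\qquad Y(K)\le24/\sqrt K.\tag{23}$$

The first sweep does so by (22). For any sweep that starts with (23), inequality (19) gives

$$320\Gamma\le\eta_KY(K)+N^{-3/5}\le C(KN)^{-1/4}.\tag{24}$$

Each $K$ occurs at most twice. So the sum of $\Gamma$ over the short sweeps made so far is at most

$$C(MN)^{-1/4}=CW^4/\sqrt N.\tag{25}$$

By (10), (16) and (22), the sweep ends with $\Phi_{h_0}/h_0\le CW^5N^{-3/4}$ and $\Phi_h\le2+CW^4N^{-1/4}$. Thus the first two conditions in (23) persist.

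For the third, let a superscript $+$ denote values after the sweep. By (10), (17) and (24),

$$\frac{\Phi_h^+}{\sqrt h}\le\sqrt{\frac hK}\,\frac{\Phi_K}{\sqrt K}+\eta_KY(K)+N^{-3/5}\qquad(M\le h\le K).\tag{26}$$

Consider first the increasing values of $K$. Suppose that $Y(K/2)\le5/\sqrt{K/2}$ before the sweep; this is true for $K=2M$. Then $Y(K)\le5\sqrt2/\sqrt K$, because $\Phi_K\le3$. Hence

$$Y^+(K)\le\frac{3+5\sqrt2/8+1}{\sqrt K}\le\frac5{\sqrt K}.$$

This gives (23) for the next sweep, and the increasing part ends with $Y(N)\le5/\sqrt N$.

For the decreasing values of $K$, use (26) with $h\le K/2$:

$$\frac{Y^+(K/2)}{\sqrt{K/2}}\le(1+\sqrt2\,\eta_K)\frac{Y(K)}{\sqrt K}+\frac{N^{-3/5}}{\sqrt H}.$$

The product of the factors $1+\sqrt2\eta_K$ is less than $4$, and the additive terms sum to at most $1/N$. So the quantity $Y(K)/\sqrt K$ in this recursion, which is initially at most $5/N$, never exceeds $24/N$. This completes the induction.

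Put $\omega=\sqrt H/N=W^{-3}/\sqrt N$. At the end of Step 2 we have $\Phi_{h_0}/h_0\le N^{-2/3}$ and

$$\Phi_h\le24\,\omega\sqrt h\quad(M\le h\le H),\qquad\Phi_h\le CW^{-4}\quad(h_0\le h\le M).\tag{27}$$

The second bound follows from (16), (22), (25) and $\sigma_M\le2\sqrt N\,W^{-8}$.

*Step 3.* By (27), this sweep has

$$\Gamma\le J\big(CW^{-4}\sqrt{J/N}+2N^{-2/3}\big)\le\omega.$$

Apply (16) for $h\ge M$ and (17) for $h\le M$. The sweep ends with

$$\Phi_h\le184\,\omega\sigma_h\qquad(h_0\le h\le H).$$

*Step 4.* This sweep starts with $\Phi_H/H\le368/N$, and it has $\Gamma\le184\omega\kappa+JN^{-2}\le\omega$. By (16), every block starts with $\Phi_h\le344\,\omega\sigma_h$ for $h_0\le h\le H$. Using (10), we get

$$\frac{\varepsilon_\ell\sigma_\ell}\ell\le C\omega\Big(\sqrt{\frac JN}\,\frac{\sigma_{h_0}^2}{h_0}+\frac{\sigma_{h_0}^2}{h_0^2}\Big)+N^{-2}\le\frac{C\omega W^2}{\sqrt N}=\frac C{WN}.$$

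There are at most $J\le W$ blocks, so (18) gives $\Phi_{h_0}/h_0\le C/N$. By (12), the last $k_0$ steps give $R(v)\le C/N$. ∎

## 4 Concluding remarks

Take $T$ as the first stage and allow weights in $[0,1]$. Theorem 3.1 with $B=1/L$ and Theorems 3.2 and 3.3 give two conclusions for monotone Lipschitz problems of unrestricted dimension.

1. With $\lfloor\xi\log_2N\rfloor$ second stages, where $0\le\xi\le\frac14$, the best worst-case residual is $D\,N^{-1/2-\xi+o(1)}$.
2. The number of second stages needed for the residual $O(D/N)$ lies between $\frac12\log_2N-O(1)$ and $(\frac32+o(1))\log_2N$. No number of them gives a better order.

We have not determined the leading constant in the second statement, or the best exponent for $\frac14<\xi<\frac32$. The lower bounds cover the adaptive first stage of [1], but the upper bounds are proved only for the extragradient first stage with known $L$ and $N$. Their constants are very large, so they establish orders of convergence and make no claim about practical speed.
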